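# Dominant Triplets and the Existence of Perfect Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

De Waal and van der Gaag showed that a semi-graphoid independence relation can have a directed perfect map only if all its maximally s-dominant triplets are saturated. We strengthen this necessary condition to a necessary and sufficient one. Our conditions rest on the sets of variables that occur in the maximally dominant triplets, and they do not ask for a graph or an ordering of the variables. From them we derive that a semi-graphoid has a directed perfect map if and only if every two of its elementary statements can be represented together in a directed independence map. Corresponding results are proved for chain graphs. The characterisation is constructive, and gives a complete test whose running time is linear in the number of dominant triplets.

## 1 Introduction

A directed graph is an independence map of an independence relation if every statement that can be read from the graph belongs to the relation. It is a perfect map if the converse holds as well. Every semi-graphoid has directed independence maps, but many have no directed perfect map. The relations that do have one are called DAG-isomorphic.

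Pearl [12] listed seven necessary conditions for DAG-isomorphism. De Waal and van der Gaag [19] approached the problem through the dominant triplets of Studený [14]. Their main result [19, Theorem 5.5] is that every maximally s-dominant triplet of the stable part of a DAG-isomorphic relation involves all variables. They noted that this condition is not sufficient, and that they knew of no sufficient set of conditions. Li [9] proved that rules of Pearl's form can never be sufficient: such rules are preserved when variables are discarded, and DAG-isomorphism is not.

The exact criteria that we know of all involve an auxiliary graph or order. Verma and Pearl [18] construct a candidate graph and compare it with the relation. Baioletti, Busanello and Vantaggi [3] gave a criterion on dominant triplets that asks for a suitable ordering of the variables. Closest to our work is that of Sadeghi [13], who characterised the relations with a perfect map for several classes of graphs. He requires a singleton-transitive compositional graphoid, together with the existence of a preorder for which two ordered stability properties hold. Meek and Sadeghi [10] recently showed how arrowheads of a mixed graph can be recovered from the variables that induce dependences.

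In this paper we give a characterisation in which no order has to be found. We consider the sets of variables of all maximally dominant triplets, stable or not. We show that a semi-graphoid has a perfect chain graph if and only if it satisfies the intersection axiom and two conditions on these sets. Adding a form of Pearl's chordality condition characterises DAG-isomorphism. We further show that the existence of a perfect map is decided by pairs of statements: if no perfect map exists, then there are two statements, each about two single variables, that no independence map represents together. This holds for any number of variables. To our knowledge both characterisations are new.

The remainder of the paper has the following structure. Section 2 recalls dominance and stability, and shows that the saturation condition of [19] already follows from Pearl's conditions. Section 3 introduces dominant scopes and our conditions on them. Section 4 derives a canonical graph from these conditions, and Section 5 contains the main theorems. Section 6 turns the proofs into a construction, and Section 7 concludes.

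## 2 Dominance and stability revisited

Let $V$ be a finite set of variables. A *triplet* $\langle X,Y|Z\rangle$ consists of pairwise disjoint subsets of $V$ with $X,Y\neq\varnothing$. It is *elementary* if $X$ and $Y$ are singletons. Juxtaposition denotes union and binds more strongly than set difference, so $S\gamma\setminus xy$ stands for $(S\cup\{\gamma\})\setminus\{x,y\}$. For a set $\mathcal I$ of triplets, $\mathcal I\langle X,Y|Z\rangle$ means that the triplet is a member, or *statement*, of $\mathcal I$. We take this expression to be true also when $X$ or $Y$ is empty.

The set $\mathcal I$ is a *semi-graphoid* if it satisfies symmetry, decomposition, weak union and contraction:

**A1:** $\mathcal I\langle X,Y|Z\rangle\Rightarrow\mathcal I\langle Y,X|Z\rangle$;

**A2:** $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|Z\rangle$;

**A3:** $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|WZ\rangle$;

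**A4:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|YZ\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$.

Pearl's conditions C1–C7, numbered as in [19], consist of these axioms together with composition, intersection, weak transitivity and chordality:

**C2:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|Z\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;

**C3:** $\mathcal I\langle X,Y|ZW\rangle\wedge\mathcal I\langle X,W|ZY\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;

**C6:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,Y|Z\gamma\rangle\Rightarrow\mathcal I\langle X,\gamma|Z\rangle\vee\mathcal I\langle\gamma,Y|Z\rangle$;

**C7:** $\mathcal I\langle\alpha,\beta|\gamma\delta\rangle\wedge\mathcal I\langle\gamma,\delta|\alpha\beta\rangle\Rightarrow\mathcal I\langle\alpha,\beta|\gamma\rangle\vee\mathcal I\langle\alpha,\beta|\delta\rangle$.

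A semi-graphoid that satisfies C3 is a *graphoid*. A semi-graphoid satisfies C3 as soon as it does so for singletons $X,Y,W$ and arbitrary $Z$ [11, Lemma 1]. By *elementary C6* we mean C6 for singletons $X,Y$.

**Definition 2.1 (O-dominance)** *A triplet $\langle X,Y|Z\rangle$ o-dominates $\langle T,U|W\rangle$ if $T\subseteq X$, $U\subseteq Y$ and $Z\subseteq W\subseteq XYZ$. The maximal elements of $\mathcal I$ in this partial order are called maximally o-dominant.*

By A1–A3, a semi-graphoid consists exactly of the triplets that are o-dominated by its maximally o-dominant triplets [14]. We use this fact, and symmetry, without further mention.

**Definition 2.2 (Stability and saturation)** *A statement $\langle X,Y|Z\rangle$ is stable in $\mathcal I$ if $\mathcal I\langle X,Y|Z'\rangle$ whenever $Z\subseteq Z'\subseteq V\setminus XY$. The stable statements form the stable part $\mathcal S_{\mathcal I}$. A triplet $\langle X,Y|Z\rangle$ s-dominates $\langle T,U|W\rangle$ if $T\subseteq X$, $U\subseteq Y$ and $Z\subseteq W$. It is saturated if $XYZ=V$.*

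We shall need two standard consequences of intersection.

**Lemma 2.3** *Let $\mathcal I$ be a graphoid.*

*(a) If $P,Q\subseteq W$, $\mathcal I\langle X,W\setminus P|P\rangle$ and $\mathcal I\langle X,W\setminus Q|Q\rangle$, then $\mathcal I\langle X,W\setminus(P\cap Q)|P\cap Q\rangle$.*

*(b) If $X,Y,Z$ are disjoint and $\mathcal I\langle x,y|XYZ\setminus xy\rangle$ for all $x\in X$ and $y\in Y$, then $\mathcal I\langle X,Y|Z\rangle$.*

*Proof.* (a) Weak union turns the second premise into $\mathcal I\langle X,P\setminus Q\,|\,(P\cap Q)\cup(W\setminus P)\rangle$. Now apply C3 to this statement and the first premise.

(b) For each $x\in X$, repeated use of (a) with $W=XYZ\setminus x$ gives $\mathcal I\langle x,Y|XZ\setminus x\rangle$. Repeated use of (a) with $W=XZ$ then gives $\mathcal I\langle Y,X|Z\rangle$. □

Our first result derives the conclusion of [19, Theorem 5.5] from a weaker hypothesis. The induction along a path adapts an argument that Becker, Geiger and Meek [4] used for Markov trees.

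**Proposition 2.4 (Saturation)** *Let $\mathcal I$ be a graphoid that satisfies elementary C6. Let $H$ be the undirected graph in which distinct $u,v$ are adjacent unless $\mathcal I\langle u,v|V\setminus uv\rangle$. Then $\mathcal S_{\mathcal I}$ is the separation relation of $H$, and each maximally s-dominant triplet of $\mathcal S_{\mathcal I}$ is saturated.*

*Proof.* Suppose that $Z$ separates $X$ from $Y$ in $H$. Distributing the connected components of $H-Z$ over the two sides gives a saturated separation that both o-dominates and s-dominates $\langle X,Y|Z\rangle$. It belongs to $\mathcal I$ by Lemma 2.3(b). As separation survives enlargement of $Z$, every separation is a stable statement.

For the converse, let $v_0,\dots,v_k$ be a chordless path in $H$, and let $R$ be the set of variables not on it. We show by induction on $k$ that $\langle v_0,v_k|R\rangle\notin\mathcal I$. For $k=1$ this is the definition of $H$. For $k\geq2$, separation gives $\mathcal I\langle v_0,v_2\cdots v_k|Rv_1\rangle$. If $\mathcal I\langle v_0,v_k|R\rangle$ held, then C6 would give $\mathcal I\langle v_0,v_1|R\rangle$ or $\mathcal I\langle v_1,v_k|R\rangle$. By contraction and weak union, the first implies $\mathcal I\langle v_0,v_1|V\setminus v_0v_1\rangle$ and the second implies $\mathcal I\langle v_1,v_k|Rv_0\rangle$. These contradict the definition of $H$ and the induction hypothesis, respectively.

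Now let $\langle X,Y|Z\rangle$ be stable. A shortest path from $X$ to $Y$ that avoids $Z$ would be chordless, with its interior outside $XYZ$. Stability and weak union would then give $\mathcal I\langle v_0,v_k|R\rangle$ for this path. Hence $Z$ separates $X$ from $Y$. The last assertion follows from the first paragraph. □

It is stated in [19] that the transitivity of the stable part is not implied by C1–C7. Proposition 2.4 shows that it is implied, and that the saturation test rejects no relation that satisfies Pearl's conditions. To go beyond these conditions we turn to the dominant triplets that are not saturated.

## 3 Chain graphs and dominant scopes

Our proofs pass through chain graphs, in the interpretation of Lauritzen, Wermuth and Frydenberg [6]. We review them before stating the new conditions.

A *chain graph* $G$ on $V$ is a simple graph whose edges are arcs or undirected lines, and in which no cycle contains an arc and traverses all its arcs forwards. Its *components* are the connected components that remain when the arcs are deleted. For a component $C$, the set $\pi(C)$ consists of the vertices with an arc into $C$. A DAG is a chain graph without lines.

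A set is *ancestral* if it is a union of components and contains $\pi(C)$ for each of its components $C$. We write $\mathrm{An}(W)$ for the smallest ancestral superset of $W$. For an ancestral set $A$, the *moral graph* $G^m_A$ is the undirected graph on $A$ in which two vertices are adjacent if they are adjacent in $G$, or if both lie in $\pi(C)$ for a component $C\subseteq A$.

The *model* $M_G$ consists of the triplets $\langle X,Y|Z\rangle$ for which $Z$ separates $X$ from $Y$ in $G^m_{\mathrm{An}(XYZ)}$. Since $G^m_A$ grows with $A$, separation in $G^m_A$ for any ancestral $A\supseteq XYZ$ suffices. For a DAG this criterion is equivalent to d-separation [8]. Every $M_G$ is a graphoid that satisfies elementary C6; see [15] and [13, Propositions 1 and 2].

The graph $G$ *represents* the triplets of $M_G$. It is an *I-map* of $\mathcal I$ if $M_G\subseteq\mathcal I$, and a *P-map* if $M_G=\mathcal I$. We call such a map *directed* if $G$ is a DAG.

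**Definition 3.1 (Dominant scope)** *The scope of a triplet $\langle X,Y|Z\rangle$ is the set $XYZ$. A dominant scope of $\mathcal I$ is the scope of a maximally o-dominant triplet of $\mathcal I$.*

We extend Pearl's list with three conditions.

**C8:** For all dominant scopes $S$ and $T$ we have $\mathcal I\langle S\setminus T,\,T\setminus S\,|\,S\cap T\rangle$.

**C9:** If $S$ is a dominant scope, $x,y\in S$, $\mathcal I\langle x,y|Z\rangle$ and $Z\not\subseteq S$, then for some $\gamma\in Z\setminus S$ we have
$$\mathcal I\langle x\gamma,y|Z\setminus\gamma\rangle\vee\mathcal I\langle x,y\gamma|Z\setminus\gamma\rangle.$$

**C10:** If $Z\subseteq V\setminus\alpha\beta\gamma\delta$ is inclusion-minimal such that $\mathcal I\langle\alpha,\beta|\gamma\delta Z\rangle\wedge\mathcal I\langle\gamma,\delta|\alpha\beta Z\rangle$, then
$$\mathcal I\langle\alpha,\beta|\gamma Z\rangle\vee\mathcal I\langle\alpha,\beta|\delta Z\rangle.$$

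We call these the *overlap* (C8), *transfer* (C9) and *minimal chordality* (C10) conditions. The statements in C8 have the form used in the lattice models of Andersson and Perlman [2]. Condition C9 plays a role similar to that of Sadeghi's ordered downward stability [13]. The case $Z=\varnothing$ of C10 is Pearl's C7.

The graphical facts behind C8 and C9 are collected in the next lemma.

**Lemma 3.2 (Ancestral sets)** *Let $G$ be a chain graph, and let $S$ and $T$ be ancestral in $G$.*

*(a) Every $\langle X,Y|Z\rangle\in M_G$ is o-dominated by a statement of $M_G$ with scope $\mathrm{An}(XYZ)$.*

*(b) We have $M_G\langle S\setminus T,T\setminus S|S\cap T\rangle$.*

*(c) If $x,y\in S$, $\langle x,y|Z\rangle\in M_G$ and $Z\not\subseteq S$, then $M_G$ contains $\langle x\gamma,y|Z\setminus\gamma\rangle$ or $\langle x,y\gamma|Z\setminus\gamma\rangle$ for some $\gamma\in Z\setminus S$.*

*Proof.* (a) Put $A=\mathrm{An}(XYZ)$, and let $X'$ be the set of vertices reachable from $X$ in $G^m_A-Z$. The triplet $\langle X',A\setminus X'Z|Z\rangle$ is as required.

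(b) Each edge of $G^m_{ST}$ lies within $C\cup\pi(C)$ for a component $C\subseteq ST$, and hence within $S$ or within $T$.

(c) Put $A=\mathrm{An}(xyZ)$. The set $A\setminus S$ is a non-empty union of components. Choose among them a component $C$ from which no arc leads to another one. No arc leads from $C$ to $S$ either, so $A\setminus C$ is ancestral. By minimality of $A$, the component $C$ meets $xyZ$. Since $x,y\in S$, there is a $\gamma\in C\cap Z$.

In $G^m_A$, all neighbours of $C$ outside $C$ lie in the complete set $\pi(C)$. A path from $x$ to $y$ that avoids $Z\setminus\gamma$ could therefore be shortened to one that also avoids $C$, and hence avoids $Z$. So $Z\setminus\gamma$ separates $x$ from $y$. It must then separate $\gamma$ from at least one of $x$ and $y$. □

The fact behind C10 is specific to directed graphs.

**Lemma 3.3 (Chordality)** *Let $G$ be a DAG that represents $\langle\alpha,\beta|\gamma\delta Z\rangle$ and $\langle\gamma,\delta|\alpha\beta Z\rangle$. Then $G$ represents $\langle\alpha,\beta|\gamma Z\rangle$ or $\langle\alpha,\beta|\delta Z\rangle$, or it represents both given triplets with $Z$ replaced by $Z\setminus\zeta$ for some $\zeta\in Z$.*

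*Proof.* Put $A=\mathrm{An}(\alpha\beta\gamma\delta Z)$, and let $\zeta\in A$ have no child in $A$. Then $\zeta\in\alpha\beta\gamma\delta Z$, and its neighbours in $G^m_A$ form a complete set. Thus $\zeta$ can be bypassed on any path of which it is an interior vertex, and it can be dropped from any separating set. This settles the case $\zeta\in\gamma\delta Z$.

By symmetry only $\zeta=\alpha$ remains. Suppose that neither $\gamma Z$ nor $\delta Z$ separates $\alpha$ from $\beta$ in $G^m_A$. A path from $\alpha$ to $\beta$ that avoids $\gamma Z$ must contain $\delta$, so there is a path from $\alpha$ to $\delta$ that avoids $\beta Z$. Likewise there is such a path from $\alpha$ to $\gamma$. The second vertices of these two paths are equal or adjacent. Hence $\gamma$ and $\delta$ are connected outside $\alpha\beta Z$, a contradiction. □

## 4 Properties of dominant scopes

In this section we show that, under C8 and C9, the dominant scopes of a graphoid determine a chain graph with a pairwise Markov property. We call two sets $S,T\subseteq V$ *compatible* if $\mathcal I\langle S\setminus T,T\setminus S|S\cap T\rangle$. The intersection of an empty family is taken to be $V$, which is compatible with every set.

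**Lemma 4.1 (Compatibility)** *Let $\mathcal I$ be a graphoid. If the members of a family of sets are pairwise compatible, then so are all intersections of its members.*

*Proof.* Let $S$ and $S'$ both be compatible with $T$, and put $X=(S\cap S')\setminus T$. Decomposition gives $\mathcal I\langle X,T\setminus S|S\cap T\rangle$ and $\mathcal I\langle X,T\setminus S'|S'\cap T\rangle$. By Lemma 2.3(a), $S\cap S'$ is compatible with $T$. We apply this repeatedly, first to one argument and then to the other. □

The second property shows that composition need not be assumed.

**Lemma 4.2 (Composition)** *A graphoid $\mathcal I$ that satisfies C8 satisfies C2.*

*Proof.* Assume $\mathcal I\langle U,B|Z\rangle$ and $\mathcal I\langle U,B'|Z\rangle$. We pass to maximally o-dominant triplets and restore the conditioning set $Z$ by weak union. This gives statements $\langle X,Y|Z\rangle$ and $\langle X',Y'|Z\rangle$ whose scopes $S$ and $T$ are dominant, with $U\subseteq X\cap X'$, $B\subseteq Y$ and $B'\subseteq Y'$. Put $P=X\cap X'$ and $Q=(S\cap T)\setminus P$.

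The two statements imply $\mathcal I\langle P,Q\cap Y|Q\setminus Y\rangle$ and $\mathcal I\langle P,Q\cap Y'|Q\setminus Y'\rangle$. Since $Q\setminus YY'=Z$, Lemma 2.3(a) gives
$$\mathcal I\langle P,Q\setminus Z|Z\rangle.\tag{1}$$
The second statement also implies
$$\mathcal I\langle P,Y'\setminus S|Q\rangle.\tag{2}$$
The first statement implies $\mathcal I\langle Y\setminus T,P|Q\rangle$, and C8 implies $\mathcal I\langle Y\setminus T,Y'\setminus S|PQ\rangle$. By contraction and weak union,
$$\mathcal I\langle P,Y\setminus T\,|\,Q\cup(Y'\setminus S)\rangle.\tag{3}$$
Contracting (1), (2) and (3) gives $\mathcal I\langle P,YY'|Z\rangle$, and hence $\mathcal I\langle U,BB'|Z\rangle$. □

We now read a preorder from the dominant scopes.

**Definition 4.3 (Scope order)** *We write $u\trianglelefteq v$ if every dominant scope that contains $v$ also contains $u$. We write $u\triangleleft v$ if $u\trianglelefteq v$ but not $v\trianglelefteq u$. The set $[v]=\{u: u\trianglelefteq v\}$ is the intersection of the dominant scopes that contain $v$.*

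Two distinct variables $u,v$ are *separable* if $\mathcal I\langle u,v|Z\rangle$ for some $Z$. If $u$ and $v$ are incomparable in the scope order, then $u\in S\setminus T$ and $v\in T\setminus S$ for some dominant scopes $S,T$. Under C8, inseparable variables are therefore comparable. We can thus orient the inseparable pairs by the scope order, as is done in [13] for a given preorder.

**Definition 4.4 (Canonical graph)** *Let $\mathcal I$ be a semi-graphoid that satisfies C8. Its canonical graph $K$ has an edge between every two inseparable variables $u,v$. This edge is the arc $u\to v$ if $u\triangleleft v$, and a line if $u\trianglelefteq v\trianglelefteq u$.*

Since $\trianglelefteq$ is transitive, $K$ is a chain graph. The variables of one component are equivalent in the scope order, and every dominant scope is ancestral in $K$. We call $u\in A$ *maximal in $A$* if there is no $w\in A$ with $u\triangleleft w$.

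**Lemma 4.5 (Pairwise independence)** *Let $\mathcal I$ be a graphoid that satisfies C8 and C9. Let $A$ be ancestral in $K$, and let $u$ be maximal in $A$. Then $\mathcal I\langle u,v|A\setminus uv\rangle$ for each $v\in A\setminus u$ that is not adjacent to $u$ in $K$.*

*Proof.* Let $B$ be the set of variables in $[u]$ that are adjacent to $u$. Each of them is a parent of $u$ or is joined to $u$ by a line, so $B\subseteq A$.

First let $w\in[u]\setminus uB$, and choose an inclusion-minimal $Z$ with $\mathcal I\langle u,w|Z\rangle$. Every dominant scope $S$ that contains $u$ contains $w$. By C9, decomposition and minimality, $Z\subseteq S$. Hence $Z\subseteq[u]$. A maximally o-dominant triplet that o-dominates $\langle u,w|Z\rangle$ has a scope containing $[u]$, so $\mathcal I\langle u,w|[u]\setminus uw\rangle$. Lemma 2.3(b) now gives
$$\mathcal I\langle u,[u]\setminus uB\,|\,B\rangle.\tag{4}$$

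Next let $w\in A\setminus[u]$. As $u$ is maximal in $A$, we have $u\notin[w]$. The sets $[u]$ and $[w]$ are compatible by C8 and Lemma 4.1. Decomposition and weak union give $\mathcal I\langle u,w|[u]\setminus u\rangle$. By Lemma 4.2,
$$\mathcal I\langle u,A\setminus[u]\,|\,[u]\setminus u\rangle.\tag{5}$$

Contracting (4) and (5) gives $\mathcal I\langle u,(A\cup[u])\setminus uB\,|\,B\rangle$. Since $B\subseteq A\setminus uv$, this statement o-dominates $\langle u,v|A\setminus uv\rangle$. □

## 5 Dominant scopes and perfect maps

We now prove the characterisations. We first show that the canonical graph is a P-map, and then that C10 allows its lines to be directed. Finally we derive all our conditions from the representability of pairs of statements.

**Proposition 5.1** *Let $\mathcal I$ be a graphoid that satisfies C8 and C9. Then its canonical graph $K$ is a P-map of $\mathcal I$.*

*Proof.* We begin with $M_K\subseteq\mathcal I$. By Lemmas 3.2(a) and 2.3(b), it suffices to prove $\mathcal I\langle u,v|A\setminus uv\rangle$ for every ancestral set $A$ and all distinct $u,v\in A$ that are not adjacent in $K^m_A$. We use induction on $|A|$.

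Let $C$ be the component of a variable that is maximal in $A$. All variables of $C$ are maximal in $A$, so no arc leads from $C$ into $A$, and $A\setminus C$ is ancestral. If $u$ or $v$ lies in $C$, then Lemma 4.5 applies. Otherwise the induction hypothesis gives $\mathcal I\langle v,u|A\setminus Cuv\rangle$. The variables $u,v$ are not both in $\pi(C)$; say $v\notin\pi(C)$. Then $v$ is adjacent in $K$ to no variable of $C$, and Lemmas 4.5 and 2.3(b) give $\mathcal I\langle v,C|A\setminus Cv\rangle$. Contraction and weak union complete the induction.

For $\mathcal I\subseteq M_K$, let $\langle X,Y|Z\rangle$ be maximally o-dominant, with scope $S$. Since $S$ is ancestral, it suffices to show that no $x\in X$ and $y\in Y$ are adjacent in $K^m_S$. They are separable, so they are not adjacent in $K$. Suppose that $x,y\in\pi(C)$ for a component $C\subseteq S$. We first observe:

$(*)$ *If $\mathcal I\langle X',Y'|Z'\rangle$ with $x\in X'$, $y\in Y'$ and $Z'\cap C=\varnothing$, then $X'Y'Z'\cap C=\varnothing$.*

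To see this, we may take the triplet to be maximally o-dominant. If its scope meets $C$, then it contains $C$, and so $C\subseteq X'Y'$. There is a path in $K$ from $x$ to $y$ with its interior in $C$. Some edge of this path joins a variable of $X'$ to a variable of $Y'$. These two variables are separable, which contradicts the definition of $K$.

Next we find a dominant scope $T$ that contains $x$ and $y$ and is disjoint from $C$. Since $x\triangleleft c$ for $c\in C$, some dominant scope $T_x$ contains $x$ and is disjoint from $C$. There is a similar scope $T_y$ for $y$. If one of them contains both $x$ and $y$, we take it as $T$. Otherwise C8 gives $\mathcal I\langle x,y|T_x\cap T_y\rangle$. We then take the scope of a maximally o-dominant triplet that o-dominates this statement; it is disjoint from $C$ by $(*)$.

Finally, let $W$ be inclusion-minimal such that $\mathcal I\langle x,y|W\rangle$ and $W\cap C\neq\varnothing$. Such a set exists, because $S\setminus xy$ has both properties. Since $W\not\subseteq T$, condition C9 gives a $\gamma\in W$ with $\mathcal I\langle x\gamma,y|W\setminus\gamma\rangle$ or $\mathcal I\langle x,y\gamma|W\setminus\gamma\rangle$. By decomposition and minimality, $W\setminus\gamma$ is disjoint from $C$. The scope $xyW$ of this statement meets $C$, which contradicts $(*)$. □

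For a component $C$ of $K$, let $H_C$ be the subgraph of $K^m_{\mathrm{An}(C)}$ induced by $C\cup\pi(C)$. In $H_C$ the set $\pi(C)$ is complete, and the edges with an end in $C$ are edges of $K$. Andersson, Madigan and Perlman [1] showed that a chain graph has the model of a DAG exactly when all these graphs are chordal. We derive chordality from C10, and include the orientation argument because Section 6 uses it.

**Proposition 5.2** *Let $\mathcal I$ be a graphoid that satisfies C8, C9 and C10. Then the lines of $K$ can be directed so as to give a directed P-map of $\mathcal I$.*

*Proof.* By Proposition 5.1 we have $\mathcal I=M_K$. Suppose that $H_C$ has a chordless cycle $\Gamma$ of length at least four, and let $\alpha,\gamma,\beta,\delta$ be consecutive vertices on it. Put $A=\mathrm{An}(C)$. Both statements in the premise of C10 hold for $Z=A\setminus\Gamma$. Choose an inclusion-minimal $Z\subseteq A\setminus\Gamma$ for which they hold. At most two vertices of $\Gamma$ lie in the complete set $\pi(C)$, so
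$$\mathrm{An}(\alpha\beta\gamma Z)=\mathrm{An}(\alpha\beta\delta Z)=A.$$
One side of $\Gamma$ connects $\alpha$ and $\beta$ outside $\gamma Z$, and the other side connects them outside $\delta Z$. This contradicts C10. Hence every $H_C$ is chordal.

A chordal graph is either complete or has two non-adjacent vertices whose neighbourhoods are complete [5]. We can therefore repeatedly delete from $H_C$ a vertex outside $\pi(C)$ whose remaining neighbours form a complete set. In reverse, this gives an ordering of $H_C$ that starts with $\pi(C)$ and in which the earlier neighbours of each vertex form a complete set. Fix any such ordering for each $C$. List the components so that all arcs point forwards, order each component as just fixed, and direct all lines forwards. Call the resulting DAG $G$. For $u\in C$, the set $\pi_G(u)$ of parents of $u$ consists of its earlier neighbours in $H_C$, and is complete in $H_C$.

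Every dominant scope $S$ is ancestral in $G$, and by the last remark $G^m_S$ is a subgraph of $K^m_S$. So $G$ represents every maximally o-dominant triplet, and $\mathcal I\subseteq M_G$.

For the reverse inclusion, let $P_u$ be the set of predecessors of $u$ in the ordering of $V$. The model $M_G$ is the semi-graphoid closure of the statements
$$\langle u,P_u\setminus\pi_G(u)\,|\,\pi_G(u)\rangle,\qquad u\in V,\tag{6}$$
by the theorem of Verma and Pearl [17]. It thus suffices to show that they hold in $M_K$.

Let $C$ be the component of $u$. The set $A'=P_u\cup C$ is ancestral in $K$, and no arc leads from $C$ into $A'$. Suppose that $K^m_{A'}$ has a path from $u$ to $P_u\setminus\pi_G(u)$ that avoids $\pi_G(u)$. Take a shortest one, and let $w$ be its latest vertex in the ordering. If $w\neq u$, then $w$ is an interior vertex and lies in $C$. Its two neighbours on the path belong to $\pi_G(w)$ and are adjacent, so the path can be shortened. If $w=u$, then the second vertex of the path belongs to $\pi_G(u)$. Both cases are impossible. □

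We now turn to pairs of statements. A dominant scope is *critical* if, for some variable $\gamma$, it is inclusion-maximal among the dominant scopes that omit $\gamma$. Every dominant scope is the intersection of the critical scopes that contain it. The next lemma shows that a single elementary statement forces a critical scope to be ancestral.

**Lemma 5.3 (Critical scopes)** *Let $\mathcal I$ be a graphoid that satisfies elementary C6, and let $S$ be a critical scope. Then there is an elementary statement $e_S\in\mathcal I$ such that $S$ is ancestral in every chain graph I-map of $\mathcal I$ that represents $e_S$.*

*Proof.* Let $S$ be maximal among the dominant scopes that omit $\gamma$, and let $\langle X,Y|Z\rangle$ be maximally o-dominant with scope $S$. We have $\mathcal I\langle x,y|S\setminus xy\rangle$ for all $x\in X$ and $y\in Y$.

Suppose that $\mathcal I\langle x,y|S\gamma\setminus xy\rangle$ also holds for all these pairs. For each pair, C6 followed by contraction and weak union gives $\mathcal I\langle x,\gamma|S\setminus x\rangle$ or $\mathcal I\langle y,\gamma|S\setminus y\rangle$. So the first holds for all $x\in X$, or the second holds for all $y\in Y$. By symmetry we assume the former. Lemma 2.3(b) gives $\mathcal I\langle X,\gamma|YZ\rangle$, and contraction gives $\mathcal I\langle X,Y\gamma|Z\rangle$. This contradicts maximal o-dominance.

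We can thus choose $e_S=\langle x,y|S\setminus xy\rangle\in\mathcal I$ such that $\langle x,y|S\gamma\setminus xy\rangle\notin\mathcal I$. Let $G$ be an I-map that represents $e_S$. By Lemma 3.2(a), $e_S$ is o-dominated by a maximally o-dominant triplet of $\mathcal I$ whose scope $S'$ contains $\mathrm{An}(S)$, taken in $G$. If $\gamma\in S'$, this triplet would o-dominate $\langle x,y|S\gamma\setminus xy\rangle$. So $\gamma\notin S'$, and the maximality of $S$ gives $S=\mathrm{An}(S)=S'$. □

We can now state the main results, first for chain graphs and then for directed graphs.

**Theorem 5.4 (Chain graph isomorphism)** *For a semi-graphoid $\mathcal I$ the following are equivalent:*

1. *some chain graph is a P-map of $\mathcal I$;*
2. *for every two elementary statements of $\mathcal I$, some chain graph I-map of $\mathcal I$ represents both;*
3. *$\mathcal I$ satisfies C3, C8 and C9.*

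*Proof.* Clearly 1 implies 2, and 3 implies 1 by Proposition 5.1.

Assume 2. For singletons, C3 and C6 each have two elementary premises. An I-map that represents both premises also represents the conclusion, or one of its alternatives. Hence $\mathcal I$ is a graphoid that satisfies elementary C6, and Lemma 5.3 applies.

Two critical scopes $S$ and $T$ are both ancestral in an I-map that represents $e_S$ and $e_T$. They are compatible by Lemma 3.2(b). Since dominant scopes are intersections of critical scopes, Lemma 4.1 gives C8.

Now let $S,x,y,Z$ be as in C9. Choose a critical scope $S'\supseteq S$ that omits a variable of $Z$, and an I-map that represents $e_{S'}$ and $\langle x,y|Z\rangle$. Lemma 3.2(c), applied to $S'$, gives the required $\gamma\in Z\setminus S'\subseteq Z\setminus S$. □

**Theorem 5.5 (DAG-isomorphism)** *For a semi-graphoid $\mathcal I$ the following are equivalent:*

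1. *$\mathcal I$ is DAG-isomorphic;*
2. *for every two elementary statements of $\mathcal I$, some directed I-map of $\mathcal I$ represents both;*
3. *$\mathcal I$ satisfies C3, C8, C9 and C10.*

*Proof.* Clearly 1 implies 2, and 3 implies 1 by Proposition 5.2. Assume 2. Theorem 5.4 gives C3, C8 and C9. For C10 we apply Lemma 3.3 to a directed I-map that represents the two statements in the premise. The last alternative of that lemma is excluded by the minimality of $Z$. □

The number two cannot be lowered. Every elementary statement $\langle x,y|Z\rangle$ of a semi-graphoid is represented by a directed I-map: order the variables as $Z,x,y$, followed by the rest, and take all forward arcs except $x\to y$. By [17], the model of this DAG is generated by the given statement.

None of the four conditions in Theorem 5.5 can be omitted. Each of the following relations, closed under symmetry, is a semi-graphoid that violates exactly one of them.

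| Variables | Statements | Violated condition |
|---|---|---|
| $a,b,c$ | $\langle a,b\mid c\rangle,\ \langle a,c\mid b\rangle$ | C3 |
| $a,\dots,f$ | $\langle a,b\mid\varnothing\rangle,\ \langle c,d\mid\varnothing\rangle,\ \langle e,f\mid abcd\rangle$ | C8, for $S=ab$ and $T=cd$ |
| $a,\dots,d$ | $\langle a,b\mid\varnothing\rangle,\ \langle a,b\mid cd\rangle$ | C9, for $S=ab$ and $Z=cd$ |
| $a,\dots,e$ | $\langle a,b\mid cde\rangle,\ \langle c,d\mid abe\rangle$ | C10, for $Z=\{e\}$ |

In the last three relations no two statements form the premises of a non-trivial instance of A4, C2, C3, C6 or C7, so all of Pearl's conditions hold. Each of these relations contains a saturated statement, and all its stable statements are saturated. They therefore pass every test of [19], although none of them is DAG-isomorphic.

Theorem 5.5 does not conflict with Li's result [9]. Whether a set is a dominant scope depends on all of $V$, so our conditions need not be preserved when variables are discarded.

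## 6 Application to the construction of perfect maps

The proofs give a procedure that builds a directed P-map whenever one exists. Let $n=|V|$, and let a semi-graphoid $\mathcal I$ be given by the list $\mathcal D$ of its $m$ maximally o-dominant triplets.

1. In one pass through $\mathcal D$, determine the separable pairs and the scope order. Reject if some inseparable pair is incomparable; otherwise form $K$.
2. Order each $H_C$ by maximum cardinality search, starting with $\pi(C)$. Direct the lines of $K$ accordingly, to obtain a DAG $G$.
3. Accept if $G$ represents every triplet of $\mathcal D$ and every non-trivial statement (6) is o-dominated by a triplet of $\mathcal D$. Reject otherwise.

Step 3 is the verification phase of Verma and Pearl [18], applied to dominant triplets. In the first two steps the scope order takes the place of their orientation rules.

**Corollary 6.1** *The procedure accepts if and only if $\mathcal I$ is DAG-isomorphic, and $G$ is then a directed P-map of $\mathcal I$. It runs in time $O(n^2m+n^3)$.*

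*Proof.* The two checks of Step 3 are equivalent to $\mathcal I\subseteq M_G$ and $M_G\subseteq\mathcal I$, so acceptance is always correct. Conversely, let $\mathcal I$ be DAG-isomorphic. By Theorem 5.5, Step 1 does not reject and Proposition 5.2 applies. On a chordal graph, maximum cardinality search gives an ordering in which the earlier neighbours of each vertex form a complete set [16]. The search may start with $\pi(C)$ because this set is complete. By the proof of Proposition 5.2, $G$ is a P-map.

Step 1 takes $O(n^2)$ time per triplet, and Step 2 takes $O(n^2)$ time per component. In Step 3, each of the $m$ d-separation tests takes $O(n^2)$ time [7], and each of the at most $nm$ dominance tests takes $O(n)$ time. □

The relation may also be given by the maximally s-dominant triplets of $\mathcal S_{\mathcal I}$ together with the unstable maximally o-dominant triplets. We then first apply the saturation test of [19]. A saturated triplet s-dominates exactly the triplets that it o-dominates. If the test is passed, the two lists together therefore form $\mathcal D$.

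Theorem 5.5 also describes what happens when the construction fails. If a probability distribution has no directed P-map, then it has two elementary independences that no Bayesian network for the distribution displays together, although each of them can be displayed separately. The builder of a network has to give up at least one of the two.

## 7 Conclusion

We have replaced the necessary condition of de Waal and van der Gaag by a characterisation. A semi-graphoid has a directed perfect map exactly when it satisfies intersection, overlap, transfer and minimal chordality, and these four conditions are independent. Without the last one they characterise the relations with a perfect chain graph. In both cases a perfect map exists as soon as every two elementary statements have a common independence map.

Our arguments use the fact that adjacent variables are comparable in the scope order, which can fail in the presence of latent variables. We leave open which conditions on dominant scopes characterise the marginals of DAG-isomorphic relations.
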